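\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Optimal Number of Directions in Pseudospectral Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudospectra are often drawn by plotting the eigenvalues of perturbed matrices. We study how many perturbation directions this requires when each direction is used with all its complex multiples. Uniformly random rank-$1$ directions are needed in a number exponential in the dimension $d$, whatever the matrix. Directions adapted to the matrix do far better. First, for every complex $d\times d$ matrix with $d\ge3$ and every $0<\eta\le1$, at most $6(d-1)/\eta$ rank-$1$ directions recover all $\epsilon$-pseudospectra simultaneously, up to a factor $e^{\eta}$ in $\epsilon$. For $\eta\le1/16$ the order $d/\eta$ is optimal in the worst case, even among directions of arbitrary rank. Next, for structured pseudospectra defined by any bounded set of directions of rank at most $r$, we show that $O(dr/\eta)$ of these directions suffice. This is optimal for fixed $r$ and for fixed $\eta$. Finally, for a single $\epsilon$ the number drops to $O(d\log(4r)/\eta)$, which is optimal up to the logarithm when $r\ge1/\eta$. The main tool is a selection theorem: the pointwise supremum of the moduli of any bounded family of polynomials of degree at most $n$ is attained, within a factor $e^\eta$ on the whole plane, by at most $6n/\eta$ members.
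\end{abstract}

\section{Introduction}

The $\epsilon$-pseudospectrum $\sigma_\epsilon(A)$ of a matrix $A$ consists of the eigenvalues of all matrices at distance less than $\epsilon$ from $A$.\footnote{Throughout, matrices are complex and of order $d\ge3$, $\|\cdot\|$ is the Euclidean or spectral norm, $\dagger$ is the conjugate transpose, and $\rho(\cdot)$ is the spectral radius. Constants implied by $O(\cdot)$ are absolute.} For nonnormal matrices, these sets explain transient growth and spectral sensitivity that the eigenvalues do not reveal~\cite{TE}. They are the level sets of the resolvent norm and can therefore be computed on a grid~\cite{Tref}. When the perturbations must have a prescribed structure, comparable formulas are known only for special structures~\cite{KKK}, and the underlying structured singular value is NP-hard to compute~\cite{TO}.

A method that is always available is to perturb the matrix and plot the eigenvalues. Rank-$1$ perturbations are attractive for this purpose, because they are cheap and already generate the whole unstructured pseudospectrum~\cite{Riedel,TE}. Gai and Shi~\cite{GS} recently studied the following scheme.
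\begin{tcolorbox}
\textbf{1. Random directions.} Draw independent standard complex normal vectors $\pmb u,\pmb v$, set $E=\pmb u\pmb v^\dagger/(\|\pmb u\|\|\pmb v\|)$, and plot $\sigma(A+\epsilon E)$. Repeat $N$ times.
\end{tcolorbox}
\noindent They observed that in high dimension the plotted points concentrate on thin sets, near the spectrum for a normal matrix and near a circle for a Jordan block. They also asked for a quantitative theory of sampling with low or full rank. Their observations raise a basic question about the method: how many directions does it take to see the pseudospectrum itself? We answer it for the following scheme.
\begin{tcolorbox}
\textbf{2. Adapted directions.} Choose admissible perturbations $E_1,\dots,E_N$, which may depend on $A$, and plot $\sigma(A+tE_j)$ for all $j$ and all complex $t$ with $|t|<\epsilon$.
\end{tcolorbox}
\noindent The plot always lies inside the $\epsilon$-pseudospectrum. We require it to contain the $e^{-\eta}\epsilon$-pseudospectrum, where $\eta$ is a prescribed loss. For a rank-$1$ direction, the freedom in $t$ costs no additional eigenvalue computation. Indeed, $\det(zI-A-tE)$ is then affine in $t$, so it is determined by the eigenvalues of $A$ and of the single sample $A+E$.

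\subsection{Random and adapted directions}

Random directions meet this requirement only at exponential cost, even when all multiples $t$ are allowed. For every matrix and every $\epsilon$, the probability that $N$ random rank-$1$ directions succeed is at most $N(1-e^{-2\eta})^{d-1}$; see Proposition~\ref{prop:random}.

The idea of adapting the directions to the matrix is not new. The closest work is that of Noschese and Reichel~\cite{NR}, who use a few rank-$1$ perturbations built from eigenvectors, projected onto the structure where necessary. Their experiments give much better pictures than random perturbations do. Guglielmi and Overton~\cite{GO} iterate on rank-$1$ perturbations to locate extremal points of a pseudospectrum. In a different direction, Kosti\'c, Cvetkovi\'c and Cvetkovi\'c~\cite{KCC} obtain pseudospectral inclusions from low-rank approximations of the matrix itself. We know of no earlier polynomial bound on the number of directions that recover a whole pseudospectrum of an arbitrary matrix.

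\subsection{A key observation: the two largest polynomials}

A rank-$1$ direction $\pmb x\pmb y^\dagger$ acts through the polynomial $\pmb y^\dagger\adj(zI-A)\pmb x$, which has degree at most $n=d-1$. The task is thus to select a few members of a family of polynomials so that, at every point of the plane, one of them has nearly the largest modulus in the family.

A classical device gives a first answer. Choose a basis of maximal volume among the $m$-th powers of the polynomials. It has at most $mn+1$ members, and by Cramer's rule it loses at most a factor $(mn+1)^{1/m}$. This yields $O(n\eta^{-1}\log(2n/\eta))$ members. Arguments of this type are used for polynomial meshes in~\cite{BBCL} and for polytopes in~\cite{Barv}.

The sharp order requires a different argument. Consider the region in which one polynomial $g$ is strictly the largest. There, the product of the two largest moduli equals $|g|$ times the largest modulus among the other members. The logarithm of this product is subharmonic on the whole sphere, with total Riesz mass $2n$. On the other hand, a comparison in the spirit of the Schwarz lemma shows that the region must carry mass at least $\tanh(h/2)$ if $g$ wins by a factor $e^h$ somewhere. Hence every large family has a member that can be removed at little cost. An energy functional turns this observation into a selection procedure in which the costs do not accumulate.

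\subsection{Overview of contributions and organization}

Let $0<\eta\le1$. Our contributions are as follows.
\begin{itemize}
\item[($\mathbf I$)] We prove that any bounded family of polynomials of degree at most $n$ is dominated on the whole plane, up to a factor $e^\eta$, by at most $6n/\eta$ of its members (Theorem~\ref{thm:selection}).

\item[($\mathbf{II}$)] We deduce that at most $6(d-1)/\eta$ rank-$1$ directions recover all pseudospectra of any matrix at once (Theorem~\ref{thm:rank1}). The bound does not depend on the norm of the matrix, its departure from normality, or the range of $\epsilon$. For $\eta\le1/16$, a weighted Jordan block requires $(d-2)/(200\eta)$ directions, whatever their rank (Theorem~\ref{thm:lower}). A greedy rule based on singular vectors uses $O(d/\eta+d\log\log d)$ directions (Proposition~\ref{prop:greedy}).

\item[($\mathbf{III}$)] We treat any bounded set of directions of rank at most $r$, used with complex multiples. One structured pseudospectrum is recovered by $O(d\log(4r)/\eta)$ of them, and order $d\min\{r,1/\eta\}$ may be necessary (Theorem~\ref{thm:one}). All levels are recovered by $O(dr/\eta)$ of them, and order $d(r+1/\eta)$ may be necessary (Theorem~\ref{thm:all}). For fixed $\eta$, the worst-case number is therefore nearly linear in $d$ for one level, and of exact order $dr$ for all levels.
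\end{itemize}
These results count directions. We make no claim about the arithmetic cost of finding them.

Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:selection} proves the selection theorem. Section~\ref{sec:rank1} applies it to rank-$1$ sampling, and Section~\ref{sec:structured} to structured perturbations of any rank. Section~\ref{sec:conclusion} lists open questions. The proof of one technical lemma is given in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

We first express the sampling problem through spectral radii, and then recall the facts from potential theory that we need.

\subsection{Pseudospectra and sets of directions}

Write $p(z)=\det(zI-A)$ and $R(z)=(zI-A)^{-1}$.

\begin{defn}[Pseudospectra of a Set of Directions]
For a nonempty bounded set $\cE\subset\C^{d\times d}$ and $\epsilon>0$, let
\[
\sigma_\epsilon(A;\cE)=\bigcup_{E\in\cE}\ \bigcup_{t\in\C,\ |t|<\epsilon}\sigma(A+tE).
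\]
A finite subset $\cF\subset\cE$ \emph{recovers $\cE$ at level $\epsilon$ with loss $\eta$} if
\[
\sigma_{e^{-\eta}\epsilon}(A;\cE)\subset\sigma_\epsilon(A;\cF).
\]
\end{defn}

The inclusion $\sigma_\epsilon(A;\cF)\subset\sigma_\epsilon(A;\cE)$ is automatic. If $\cE$ is the unit ball of a complex linear space of matrices, such as the Toeplitz matrices or those with a given sparsity pattern, then $\sigma_\epsilon(A;\cE)$ is the usual structured pseudospectrum.

For $z\notin\sigma(A)$ we have $\det(zI-A-tE)=p(z)\det(I-tER(z))$. Consequently,
\begin{equation}\label{eq:rho}
\sigma_\epsilon(A;\cE)=\sigma(A)\cup\{z\notin\sigma(A):\rho_\cE(z)>1/\epsilon\},\qquad \rho_\cE(z):=\sup_{E\in\cE}\rho(ER(z)).
\end{equation}
In particular, $\cF$ recovers $\cE$ at all levels with loss $\eta$ if and only if
\begin{equation}\label{eq:all}
\rho_\cF(z)\ge e^{-\eta}\rho_\cE(z)\qquad\text{for all }z\notin\sigma(A).
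\end{equation}

Let $\cB$ be the unit ball of $\C^{d\times d}$, and let $\cR=\{\pmb x\pmb y^\dagger:\|\pmb x\|=\|\pmb y\|=1\}$. Since $\rho(\pmb x\pmb y^\dagger R(z))=|\pmb y^\dagger R(z)\pmb x|$, we have $\rho_\cR=\rho_\cB=\|R\|$. Both sets therefore define the ordinary pseudospectra $\sigma_\epsilon(A)$.

\subsection{Tools from potential theory}

Fix $n\ge1$. We regard polynomials of degree at most $n$ as living on the Riemann sphere $\Ch$: in the coordinate $\zeta=1/z$, the polynomial $g$ is replaced by $\zeta^ng(1/\zeta)$. A nonzero polynomial then has exactly $n$ zeros, and the quotient of two polynomials does not depend on the coordinate.

The Riesz measure of a subharmonic function $v$ is $\frac1{2\pi}\Delta v$; see~\cite[Chapter~3]{Rans}. For a finite nonempty set $S$ of nonzero polynomials of degree at most $n$, put
\[
\phi_S=\max_{g\in S}\log|g|,\qquad \mu_S=\frac1{2\pi}\Delta\phi_S.
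\]
The expressions for $\phi_S$ in the two coordinates are subharmonic and differ by a harmonic function. Thus $\mu_S$ is a positive measure on $\Ch$. We call $S$ \emph{admissible} if its members have no common zero on $\Ch$. The following facts are standard.
\begin{itemize}
\item[(P1)] $\mu_S(\Ch)=n$. Indeed, for $g\in S$, the measure $\mu_S-\mu_{\{g\}}$ is the Laplacian of an integrable function on $\Ch$, so its total mass is zero.
\item[(P2)] If $v$ is subharmonic and $v(z)\le\log|z-z_0|+O(1)$ near $z_0$ in a local coordinate, then its Riesz measure has an atom of mass at least $1$ at $z_0$. In particular, $\mu_S$ has such an atom at every common zero of $S$.
\item[(P3)] Two subharmonic functions on an open set that agree outside a compact subset have the same total Riesz mass. This follows by testing their difference against a cutoff function.
\item[(P4)] If $S$ and $T$ are admissible, then $\phi_S-\phi_T$ is Lipschitz on $\Ch$. Any two such differences $a,b$ satisfy $\int a\,\Delta b=\int b\,\Delta a$, since both sides equal $-\int\nabla a\cdot\nabla b$.
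\end{itemize}

\section{Selection from a family of polynomials}\label{sec:selection}

In this section we prove the selection theorem on which all our upper bounds rest. All polynomials have degree at most $n$.

\subsection{Two key inequalities for Riesz measures}

The first inequality says that a polynomial can exceed an admissible family by a definite factor only on a set of definite mass. It is an analogue of Lelong's lower bound for the area of an analytic curve in a ball. The gluing step in its proof is the one used in comparison theorems for Lelong numbers~\cite[Chapter~III]{Dem}.

\begin{lemma}[Mass Inequality]\label{lem:mass}
Let $T$ be admissible, let $g\ne0$, and set $w=\log|g|-\phi_T$. If $h:=\max_{\Ch}w>0$, then
\[
\mu_T(\{w>0\})\ge\tanh(h/2).
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{w>0\}$ and $a=e^{-h}$, and choose $z_0$ with $w(z_0)=h$. For $g_i\in T$, the rational function $f_i=g_i/g$ is holomorphic on $\Omega$, and $\max_i|f_i|=e^{-w}<1$ there. The $f_i$ are not all constant, since otherwise a zero of $g$ would be a common zero of $T$. Hence
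\[
v=\max_i\log\left|\frac{f_i-f_i(z_0)}{1-\overline{f_i(z_0)}f_i}\right|
\]
is a negative subharmonic function on $\Omega$, and is not identically $-\infty$ on any component. By (P2), its Riesz measure has an atom of mass at least $1$ at $z_0$.

For complex numbers with $|b|\le a<|f|<1$, we have
\[
\left|\frac{f-b}{1-\overline bf}\right|\ge\frac{|f|-|b|}{1-|b||f|}\ge\frac{|f|-a}{1-a|f|}.
\]
We apply this to the $f_i$ of largest modulus. Wherever $0<w<h$, it gives
\[
v\ge\log\frac{e^{-w}-a}{1-ae^{-w}}.
\]
As $w\to0$, the right-hand side is $-\frac{1+a}{1-a}w+O_h(w^2)$, and $\frac{1+a}{1-a}=\coth(h/2)$. Fix $K>K'>\coth(h/2)$. There is then $s\in(0,h/2)$ such that $v\ge-K'w$ on $\{0<w\le2s\}$.

Put $\theta=(K-K')s$, so that $v-\theta\ge-Kw$ on $\{s\le w\le2s\}$. The two formulas
\[
\widetilde v=\begin{cases}v-\theta&\text{on }\{w>s\},\\ \max\{v-\theta,-Kw\}&\text{on }\{0<w<2s\}\end{cases}
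\]
therefore agree on the overlap. Since $g$ has no zero in $\Omega$, the function $-Kw$ is subharmonic there, with Riesz measure $K\mu_T$. So $\widetilde v$ is subharmonic on $\Omega$. It has the same atom at $z_0$ as $v$. Because $v<0$, it equals $-Kw$ outside the compact set $\{w\ge\theta/K\}$. By (P3), $K\mu_T(\Omega)\ge1$. Letting $K$ decrease to $\coth(h/2)$ completes the proof.
\end{proof}

The second inequality bounds the sum of these masses over the members of a family, although each mass is taken with respect to a different measure.

\begin{lemma}[Packing Inequality]\label{lem:packing}
Let $S$ be a finite set of at least two nonzero polynomials. For $g\in S$, let $\Omega_g\subset\Ch$ be the set where $|g|>|g'|$ for all $g'\in S\setminus\{g\}$. Then
\[
\sum_{g\in S}\mu_{S\setminus\{g\}}(\Omega_g)\le2n.
\]
\end{lemma}

\begin{proof}
Let $S'$ be the set of products of two distinct members of $S$, regarded as polynomials of degree at most $2n$. On the open set $\Omega_g$ we have $\phi_{S'}=\log|g|+\phi_{S\setminus\{g\}}$, and $g$ has no zero. Hence $\mu_{S'}=\mu_{S\setminus\{g\}}$ on $\Omega_g$. The sets $\Omega_g$ are disjoint, and $\mu_{S'}(\Ch)=2n$ by (P1).
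\end{proof}

\subsection{Energy and exchange}

Fix an admissible set $S_0$. For admissible $S$, define
\[
\cI(S)=\int(\phi_S-\phi_{S_0})\,d(\mu_S+\mu_{S_0}).
\]
Up to normalization, this is the one-dimensional Monge--Amp\`ere energy of Aubin and Mabuchi; see~\cite{BB}. Set $a=\phi_S-\phi_{S_0}$ and $b=\phi_T-\phi_{S_0}$. Then $\cI(S)=2\int a\,d\mu_{S_0}+\frac1{2\pi}\int a\,\Delta a$, and (P4) gives $\int a\,\Delta a-\int b\,\Delta b=\int(a-b)\,\Delta(a+b)$. It follows that
\begin{equation}\label{eq:cocycle}
\cI(S)-\cI(T)=\int(\phi_S-\phi_T)\,d(\mu_S+\mu_T)
\end{equation}
for all admissible $S$ and $T$.

\begin{lemma}[Energy Increment]\label{lem:energy}
In the setting of Lemma~\ref{lem:mass}, let $m=\mu_T(\{w>0\})$. Then
\[
\cI(T\cup\{g\})-\cI(T)\ge2\log\cosh(h/2).
\]
If $m<1$, the same difference is at most $2m\artanh m$.
\end{lemma}

\begin{proof}
Let $S=T\cup\{g\}$. Then $\phi_S-\phi_T=\max\{w,0\}$. On $\{w>0\}$, the function $\phi_S=\log|g|$ is harmonic, so $\mu_S$ vanishes there. By \eqref{eq:cocycle},
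\[
\cI(S)-\cI(T)=\int\max\{w,0\}\,d\mu_T=\int_0^h\mu_T(\{w>s\})\,ds.
\]
Lemma~\ref{lem:mass}, applied to $e^{-s}g$, bounds the integrand below by $\tanh((h-s)/2)$. Integration gives the lower bound. The integral is also at most $mh$, and Lemma~\ref{lem:mass} gives $h\le2\artanh m$ when $m<1$.
\end{proof}

We can now state the main tool of the paper.

\begin{theorem}[Polynomial Selection]\label{thm:selection}
Let $n\ge1$ and $0<\eta\le1$. Let $\cG$ be a nonempty set of complex polynomials of degree at most $n$ with uniformly bounded coefficients. Then there is a subset $T\subset\cG$ with $|T|\le6n/\eta$ such that
\[
\max_{g\in T}|g(z)|\ge e^{-\eta}\sup_{g\in\cG}|g(z)|\qquad\text{for all }z\in\C.
\]
\end{theorem}

\begin{proof}
\textbf{(1) Reduction to a finite admissible family.} The case $\cG=\{0\}$ is trivial. Otherwise, discard the zero polynomial, divide all members by their greatest common divisor, and replace $n$ by the largest remaining degree. If this degree is zero, one member suffices. We may thus assume that $n\ge1$ and that $\cG$ has no common zero on $\Ch$.

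Now $\cG$ contains an admissible set with at most $n+1$ members: take any member and, for each of its zeros, a member that does not vanish there. Hence $\sup_\cG|g(z)|\ge c(1+|z|^2)^{n/2}$ for some $c>0$. Adding a sufficiently fine finite net of $\cG$ to this admissible set, we obtain a finite set $\cG'\subset\cG$ with
\[
\max_{\cG'}|g|\ge e^{-0.01\eta}\sup_\cG|g|\qquad\text{on }\C.
\]

\textbf{(2) The exchange.} Let $N=\lfloor6n/\eta\rfloor\ge n+1$. Among the admissible subsets of $\cG'$ with at most $N$ members, choose one, $T$, of maximal energy. Suppose that $g\in\cG'$ satisfies $h:=\max(\log|g|-\phi_T)>0$, and let $S=T\cup\{g\}$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:gain}
\cI(S)-\cI(T)\ge2\log\cosh(h/2)>0.
\end{equation}
The maximality of $T$ forces $|S|=N+1$. By Lemma~\ref{lem:packing}, there is $g'\in S$ such that $T'=S\setminus\{g'\}$ satisfies
\[
m:=\mu_{T'}(\Omega_{g'})\le\frac{2n}{N+1}<\frac\eta3.
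\]
The set $T'$ is admissible. Indeed, a common zero of $T'$ is not a zero of $g'$, so it would lie in $\Omega_{g'}$ and give $m\ge1$ by (P2). Hence $\cI(T')\le\cI(T)$. Moreover, $\cI(S)-\cI(T')\le2m\artanh m$. This follows from Lemma~\ref{lem:energy} if $\Omega_{g'}$ is nonempty, and both sides vanish otherwise. Comparing with \eqref{eq:gain}, we obtain
\[
\log\cosh(h/2)\le m\artanh m\le3\artanh(1/3)\,m^2\le0.116\,\eta^2.
\]
On the other hand, the inequality $\log\cosh x\ge x^2/2-x^4/12$ gives $\log\cosh(0.495\,\eta)\ge0.117\,\eta^2$. Therefore $h\le0.99\,\eta$.

We have shown that $\max_T|g|\ge e^{-0.99\eta}\max_{\cG'}|g|$. Together with step (1), this completes the proof.
\end{proof}

\section{Optimal rank-$1$ sampling for arbitrary matrices}\label{sec:rank1}

We now return to pseudospectra. If $E$ has rank at most one, then $\det(I-ER)=1-\tr(ER)$, and so
\begin{equation}\label{eq:gE}
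\rho(ER(z))=\frac{|g_E(z)|}{|p(z)|},\qquad g_E(z):=\tr\big(E\adj(zI-A)\big)=p(z)-\det(zI-A-E).
\end{equation}
The polynomial $g_E$ has degree at most $d-1$.

\subsection{Recovery of all pseudospectra}

\begin{theorem}[Rank-$1$ Recovery]\label{thm:rank1}
Let $A\in\C^{d\times d}$ and $0<\eta\le1$. There is a set $\cF$ of at most $6(d-1)/\eta$ rank-$1$ matrices of norm one such that
\[
\sigma_{e^{-\eta}\epsilon}(A)\subset\sigma_\epsilon(A;\cF)\subset\sigma_\epsilon(A)\qquad\text{for every }\epsilon>0.
\]
Equivalently, with eigenvalues counted by algebraic multiplicity, every $z\notin\sigma(A)$ satisfies
\[
e^{-\eta}\|R(z)\|\le\max_{E\in\cF}\left|1-\prod_{i=1}^d\frac{z-\lambda_i(A+E)}{z-\lambda_i(A)}\right|\le\|R(z)\|.
\]
More generally, every nonempty bounded set $\cE$ of matrices of rank at most one has a subset of size at most $6(d-1)/\eta$ that recovers it at all levels with loss $\eta$.
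\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:selection} to $\{g_E:E\in\cE\}$, and use \eqref{eq:all} and \eqref{eq:gE}. The first two statements are the case $\cE=\cR$.
\end{proof}

The last statement covers pseudospectra in any induced operator norm, since the rank-$1$ operators of norm one again satisfy $\rho_\cE=\|R\|$.

The directions in Theorem~\ref{thm:rank1} come from maximizing an energy. A greedy rule does almost as well. Define the gap of a finite set $\cF\subset\cR$ by
\[
h(\cF)=\sup_{z\notin\sigma(A)}\log\frac{\|R(z)\|}{\rho_\cF(z)}.
\]
The entries of $\adj(zI-A)$ are the polynomials $g_E$ of the coordinate directions $E=\pmb e_j\pmb e_i^\dagger$. Start with at most $d$ of these directions, chosen so that their polynomials form a basis of maximal volume for the span of all entries. Then repeat the following step. Choose any $z$ at which the logarithm above is at least $h(\cF)/2$, and add $\pmb x\pmb y^\dagger$ to $\cF$, where $\pmb x,\pmb y$ are unit singular vectors with $\pmb y^\dagger R(z)\pmb x=\|R(z)\|$.

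\begin{prop}[Greedy Selection]\label{prop:greedy}
For every $A$ and $0<\eta\le1$, this rule reaches $h(\cF)\le\eta$ with $O(d/\eta+d\log\log d)$ directions.
\end{prop}

\begin{proof}
By Cramer's rule, every entry of $R(z)$ has modulus at most $d\rho_\cF(z)$ at the start. The initial gap is therefore at most $2\log d$.

Normalize the family $\{g_E:E\in\cR\}$ as in step (1) of the proof of Theorem~\ref{thm:selection}, and let $n\le d-1$ be the resulting degree. If $n=0$, one step suffices. Otherwise, all sets produced by the rule are admissible, because their gaps are finite.

The gap never increases. Fix $H>0$ and consider the steps taken while $H/2<h(\cF)\le H$. By Lemma~\ref{lem:energy}, each of them raises the energy by at least $2\log\cosh(H/8)$. By \eqref{eq:cocycle} and (P1), together they raise it by at most $2nH$. Their number is thus at most
\[
\frac{nH}{\log\cosh(H/8)}=O\big(d\max\{1,1/H\}\big).
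\]
Summing over the values $H=2^{1-i}\log d$, $i\ge0$, that exceed $\eta$ proves the claim.
\end{proof}

\subsection{Lower bounds for adapted and random directions}

Directions of higher rank help for some matrices. If $A$ is normal, for instance, the single direction $E=I$ recovers every pseudospectrum exactly. In the worst case, however, they gain at most a constant factor over rank one.

\begin{theorem}[Optimality among All Ranks]\label{thm:lower}
For every $d\ge3$ and $0<\eta\le1/16$, there is a weighted nilpotent Jordan block $A\in\C^{d\times d}$ with the following property. Every finite set $\cF\subset\cB$ that recovers $\cB$ at all levels with loss $\eta$ satisfies
\[
|\cF|\ge\frac{d-2}{200\,\eta}.
\]
\end{theorem}

\begin{proof}
Let $n=d-2$, and denote the standard basis by $\pmb f,\pmb e_0,\dots,\pmb e_n$. For $K>0$, let $A$ be the weighted shift determined by
\[
A\pmb f=K\pmb e_0,\qquad A^j\pmb e_0=\binom nj^{1/2}\pmb e_j\quad(0\le j\le n),\qquad A\pmb e_n=0.
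\]
Put $\zeta=1/z$, $\pmb a(\zeta)=\sum_j\binom nj^{1/2}\zeta^j\pmb e_j$ and $\pmb u(\zeta)=\pmb a(\zeta)/\|\pmb a(\zeta)\|$. As $K\to\infty$,
\[
K^{-1}R(z)\longrightarrow\zeta^2\pmb a(\zeta)\pmb f^\dagger
\]
uniformly on the annulus $Z=\{1/2\le|\zeta|\le1\}$. The spectral radius is uniformly continuous on $\cB$. We can therefore fix $K$ so large that, for all $E\in\cB$ and $\zeta\in Z$,
\[
\rho(ER(z))\ge e^{-\eta}\|R(z)\|\quad\Longrightarrow\quad|\pmb f^\dagger E\pmb u(\zeta)|\ge e^{-2\eta}.
\]
Let $Z_E$ be the set of $\zeta\in Z$ that satisfy the second inequality. By \eqref{eq:all}, the sets $Z_E$ with $E\in\cF$ cover $Z$.

Take $\zeta,\zeta'\in Z_E$. We decompose $\pmb u(\zeta)$ and $\pmb u(\zeta')$ along the vector $E^\dagger\pmb f$, which has norm at most one, and its orthogonal complement. This gives
\[
|\pmb u(\zeta')^\dagger\pmb u(\zeta)|\ge2e^{-4\eta}-1\ge1-8\eta\ge e^{-16\eta}.
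\]
Since $\pmb a(\zeta')^\dagger\pmb a(\zeta)=(1+\zeta\overline{\zeta'})^n$, we also have
\[
|\pmb u(\zeta')^\dagger\pmb u(\zeta)|=\left(1-\frac{|\zeta-\zeta'|^2}{(1+|\zeta|^2)(1+|\zeta'|^2)}\right)^{n/2}\le e^{-n|\zeta-\zeta'|^2/8}.
\]
Hence $|\zeta-\zeta'|^2\le128\eta/n$, and $Z_E$ has area at most $128\pi\eta/n$. The area of $Z$ is $3\pi/4$, so $|\cF|\ge3n/(512\eta)\ge n/(200\eta)$.
\end{proof}

For comparison, an elementary estimate of spherical caps shows that both random schemes considered in~\cite{GS} need exponentially many directions.

\begin{prop}[Random Directions]\label{prop:random}
Let $\eta>0$, and let $\cF$ consist of $N$ random directions.
\begin{itemize}
\item[(1)] Suppose each direction is $\pmb x\pmb y^\dagger$, with $\pmb x,\pmb y$ independent and uniform on the unit sphere. For every $A$ and every $\epsilon>0$, the probability that $\cF$ recovers $\cB$ at level $\epsilon$ with loss $\eta$ is at most $N(1-e^{-2\eta})^{d-1}$.
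\item[(2)] Suppose each direction has a law on $\cB$ that is invariant under unitary similarity. For $A=\pmb e_1\pmb e_2^\dagger$, the probability that $\cF$ recovers $\cB$ at all levels with loss $\eta$ is at most $N(1-e^{-2\eta})^{d-2}$.
\end{itemize}
\end{prop}

\begin{proof}
If $\pmb y$ is uniform on the unit sphere of $\C^k$ and $\|\pmb w\|\le1$, then
\begin{equation}\label{eq:cap}
\mathbf{Pr}\big(|\pmb y^\dagger\pmb w|\ge e^{-\eta}\big)\le(1-e^{-2\eta})^{k-1}.
\end{equation}
For (1), fix a boundary point $z$ of $\sigma_{e^{-\eta}\epsilon}(A)$. By continuity, recovery implies $\rho_\cF(z)\ge1/\epsilon=e^{-\eta}\|R(z)\|$. Apply \eqref{eq:cap} with $\pmb w=R(z)\pmb x/\|R(z)\|$, and take a union bound.

For (2), note that $z^2R(z)\to A$ as $z\to0$. Recovery therefore implies $|\pmb e_2^\dagger E\pmb e_1|\ge e^{-\eta}$ for some $E\in\cF$. By invariance, $\pmb e_2^\dagger E\pmb e_1$ has the law of $\pmb y^\dagger E\pmb x$, where $(\pmb x,\pmb y)$ is an independent uniform orthonormal pair. Condition on $E$ and $\pmb x$, apply \eqref{eq:cap} in $\pmb x^\perp$, and take a union bound.
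\end{proof}

\section{Application to structured perturbations of arbitrary rank}\label{sec:structured}

In this section, $\cE$ is a nonempty bounded set of matrices of rank at most $r$, where $1\le r\le d$. The function $\rho(ER(z))$ is now the largest modulus among the branches of an algebraic function, so Theorem~\ref{thm:selection} does not apply directly. We return to polynomials through Graeffe's root-powering transformation~\cite{Ostr}.

Let $\lambda_E(z)\in\C^r$ list the nonzero eigenvalues of $ER(z)$, padded with zeros. For $\lambda\in\C^r$, write $\lambda^m=(\lambda_1^m,\dots,\lambda_r^m)$, and let $e_k$ be the $k$-th elementary symmetric polynomial. For every integer $m\ge1$ and $z\notin\sigma(A)$,
\begin{equation}\label{eq:graeffe}
\begin{aligned}
Q_{E,m}(z,t):=\prod_{\omega^m=1}\det(zI-A-\omega tE)&=p(z)^m\prod_{i=1}^r\big(1-t^m\lambda_{E,i}(z)^m\big)\\
&=\sum_{k=0}^r(-t^m)^k\,p(z)^m e_k\big(\lambda_E(z)^m\big).
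\end{aligned}
\end{equation}
Comparing coefficients of $t$ shows that $p^me_k(\lambda_E^m)$ is a polynomial in $z$ of degree at most $md$, for every $k$. Its coefficients are bounded uniformly over $E\in\cE$.

\subsection{A single level}

\begin{theorem}[Structured Recovery, One Level]\label{thm:one}
Let $1\le r\le d$ and $0<\eta\le1$.
\begin{itemize}
\item[(1)] For every $A$, every nonempty bounded set $\cE$ of matrices of rank at most $r$, and every $\epsilon>0$, some $\cF\subset\cE$ with $|\cF|\le12\,d\log(4r)/\eta$ recovers $\cE$ at level $\epsilon$ with loss $\eta$.
\item[(2)] There are such $A$, $\cE$ and $\epsilon$ for which every recovering subset has at least $\frac1{48}\,d\min\{r,1/\eta\}$ members.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(1) Upper bound.} Let $m=\lceil\log(4r)/\eta\rceil$. Apply Theorem~\ref{thm:selection}, with loss $1$, to the polynomials
\[
Q_{E,m}(\cdot,t)-p^m,\qquad E\in\cE,\quad|t|<e^{-\eta}\epsilon.
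\]
This selects at most $6md\le12d\log(4r)/\eta$ pairs $(E,t)$. Let $\cF$ be the set of their directions.

Take $z\in\sigma_{e^{-\eta}\epsilon}(A;\cE)\setminus\sigma(A)$. Then $Q_{E,m}(z,t)=0$ for some pair in the family, so the corresponding polynomial has modulus $|p(z)|^m$ at $z$. By \eqref{eq:graeffe}, some selected pair $(F,t)$ satisfies
\[
\Big|\prod_{i=1}^r\big(1-t^m\lambda_{F,i}(z)^m\big)-1\Big|\ge e^{-1}.
\]
If $z\notin\sigma_\epsilon(A;\cF)$, then \eqref{eq:rho} gives $|t\lambda_{F,i}(z)|\le e^{-\eta}$ for all $i$. The left-hand side would then be at most $\exp(re^{-\eta m})-1\le e^{1/4}-1<e^{-1}$, a contradiction.

\textbf{(2) Lower bound.} Take $\epsilon=1$ and $s=\lfloor\min\{r,d/2,1/(4\eta)\}\rfloor$. If $s\le1$, then $\min\{r,1/\eta\}<8$. In this case we take $A=\diag(10,20,\dots,10d)$ and the $d$ directions $\pmb e_i\pmb e_i^\dagger$, all of which are needed.

Assume now that $s\ge2$. We first construct a polynomial that maps the unit disk to a disk with a small bump. Let
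\[
f(t)=\sum_{k=1}^sf_kt^k:=t+\frac1{s^2}\sum_{k=1}^st^k,\qquad t_0=1-\frac1{4s}<e^{-\eta},\qquad x=f(t_0).
\]
Since $t_0^k\ge3/4$ for $k\le s$, we have $1+\frac1{2s}\le x\le1+\frac1s$. Suppose that $|t|\le1$ and $|f(t)|=x$. Then $|\sum_kt^k|\ge s/2$, which forces $|1-t|\le4/s$, and hence $|f(t)-x|\le6/s$. Let $W$ be the group of $\lfloor s/2\rfloor$-th roots of unity. Distinct members of $W$ are at distance at least $8/s$. Therefore
\begin{equation}\label{eq:omit}
f(t)\ne\omega x\qquad\text{for }|t|\le1,\ \omega\in W\setminus\{1\}.
\end{equation}

We now realize translated and rotated copies of $f$ as eigenvalue branches. Let $n=d-s+1$ and
\[
A=\diag(10,20,\dots,10n)\oplus(-\Lambda I_{s-1}),
\]
in a basis $\pmb e_1,\dots,\pmb e_n,\pmb y_1,\dots,\pmb y_{s-1}$, where $\Lambda>0$ is large. For $1\le i\le n$ and $\omega\in W$, put $\pmb y_0=\pmb e_i$ and $\pmb y_s=0$, and define
\[
E_{i,\omega}\,\pmb y_k=\omega f_{k+1}\pmb e_i+\Lambda\pmb y_{k+1}\qquad(0\le k<s).
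\]
Let $E_{i,\omega}$ vanish on the other basis vectors, so that its rank is at most $s\le r$.

Let $z\notin\sigma(A)$ and $\kappa=\Lambda/(z+\Lambda)$. An eigenvector of $A+tE_{i,\omega}$ for the eigenvalue $z$ must be a multiple of $\sum_{k<s}(\kappa t)^k\pmb y_k$. Its $\pmb e_i$-component shows that $z$ is an eigenvalue exactly when
\begin{equation}\label{eq:branch}
z-10i=\omega f(\kappa t)/\kappa.
\end{equation}
Consider the finitely many points $z_{i,\omega}=10i+\omega x$. At each of them, $\kappa\to1$ as $\Lambda\to\infty$. By Hurwitz's theorem, for large $\Lambda$, equation \eqref{eq:branch} at $z=z_{i,\omega}$ has a solution $t$ near $t_0$. Hence $z_{i,\omega}\in\sigma_{e^{-\eta}}(A;\{E_{i,\omega}\})$.

For any other direction $E_{i',\omega'}$, the limiting equation $z_{i,\omega}-10i'=\omega'f(t)$ has no solution with $|t|\le1$. This follows from \eqref{eq:omit} if $i'=i$, and from $|f|\le3/2$ if $i'\ne i$. By uniform convergence, \eqref{eq:branch} has no such solution for large $\Lambda$ either. Thus every member of $\cE=\{E_{i,\omega}\}$ is needed, and
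\[
|\cE|=n\lfloor s/2\rfloor\ge\frac d2\cdot\frac s3\ge\frac d{48}\min\{r,1/\eta\}.\qedhere
\]
\end{proof}

\subsection{All levels}

To treat all levels at once, we select from the coefficients in \eqref{eq:graeffe} separately, since each is homogeneous in $t$. The coefficient $e_k(\lambda^m)$ costs $O(md)$ directions. We therefore need a collection of coefficients that determines $\max_i|\lambda_i|$ up to a constant and has a small sum of exponents $m$. The next lemma achieves this by using large exponents only for small $k$.

\begin{lemma}[Multiscale Root Bound]\label{lem:roots}
For $r\ge1$, let $I_r$ be the set of integer pairs $(k,2^i)$ with
\[
0\le i\le\lfloor\log_4r\rfloor,\qquad r4^{-i-2}<k\le r4^{-i}.
\]
Then $\sum_{(k,m)\in I_r}m\le2r$, and every $\lambda\in\C^r$ satisfies
\[
e^{-53}\max_j|\lambda_j|\le\max_{(k,m)\in I_r}|e_k(\lambda^m)|^{1/(km)}\le e^4\max_j|\lambda_j|.
\]
\end{lemma}

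The proof is given in Appendix~\ref{sec:app}. We have not tried to optimize the constants.

\begin{theorem}[Structured Recovery, All Levels]\label{thm:all}
Let $1\le r\le d$ and $0<\eta\le1$.
\begin{itemize}
\item[(1)] For every $A$ and every nonempty bounded set $\cE$ of matrices of rank at most $r$, some $\cF\subset\cE$ with $|\cF|\le708\,dr/\eta$ recovers $\cE$ at all levels with loss $\eta$.
\item[(2)] There are such $A$ and $\cE$ for which every recovering subset has at least $c\,d(r+1/\eta)$ members, where $c>0$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(1) Upper bound.} Let $M=\lceil58/\eta\rceil\le59/\eta$. For each $(k,m)\in I_r$, apply Theorem~\ref{thm:selection}, with loss $1$, to the polynomials
\[
p^{mM}e_k\big(\lambda_E^{mM}\big),\qquad E\in\cE,
\]
which have degree at most $mMd$. Let $\cF$ be the set of all selected directions. Then
\[
|\cF|\le6Md\sum_{(k,m)\in I_r}m\le12Mdr\le708\,dr/\eta.
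\]

Fix $z\notin\sigma(A)$ and $E\in\cE$. By the lower bound in Lemma~\ref{lem:roots}, applied to $\lambda_E(z)^M$, some $(k,m)\in I_r$ satisfies
\[
\big|e_k\big(\lambda_E(z)^{mM}\big)\big|^{1/(km)}\ge e^{-53}\rho(ER(z))^M.
\]
By the selection, some $F\in\cF$ satisfies $|e_k(\lambda_F(z)^{mM})|\ge e^{-1}|e_k(\lambda_E(z)^{mM})|$. The upper bound in Lemma~\ref{lem:roots}, applied to $\lambda_F(z)^M$, now gives
\[
e^4\rho(FR(z))^M\ge e^{-54}\rho(ER(z))^M.
\]
Since $58/M\le\eta$, this proves \eqref{eq:all}.

\textbf{(2) Lower bound.} For $\eta\le1/16$, Theorem~\ref{thm:lower} with $\cE=\cR$ gives a lower bound of order $d/\eta$. It therefore suffices to construct an example that needs $dr/36$ directions for every $\eta\le1$. We exploit the fractional exponents with which nongeneric perturbations split a Jordan block; compare~\cite{MBO}.

Let $n=\lceil d/2\rceil$ and $s=\min\{r,\lfloor d/2\rfloor\}$. Let $A\pmb e_{i+1}=\pmb e_i$ for $1\le i<n$, and let $A$ vanish on the other basis vectors. For $1\le j\le n$, $1\le k\le s$ and $b>0$, let $E$ act by
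\[
\pmb e_1\mapsto\pmb e_{n+1}\mapsto\cdots\mapsto\pmb e_{n+k-1}\mapsto b\,\pmb e_j,
\]
and vanish on the other basis vectors. For $k=1$, this means $\pmb e_1\mapsto b\,\pmb e_j$. The matrix $E$ has rank $k$. The directed graph of $A+tE$ has exactly one cycle, of length $j+k-1$ and weight $bt^k$. Its nonzero eigenvalues thus solve $z^{j+k-1}=bt^k$, and
\[
\rho(ER(z))=b^{1/k}|z|^{-\beta},\qquad\beta=1+\frac{j-1}k.
\]

For each distinct value of $\beta$, choose one pair $(j,k)$ and take $b=e^{-k\Lambda\beta^2}$, where $\Lambda=2s^4$. Call this direction $E_\beta$, and let $\cE=\{E_\beta\}$. At the point $z=e^{-2\Lambda\beta_0}$,
\[
\log\rho(E_\beta R(z))=\Lambda\beta_0^2-\Lambda(\beta-\beta_0)^2.
\]
Distinct values of $\beta$ differ by at least $s^{-2}$. So $E_{\beta_0}$ exceeds every other direction at this point by a factor of at least $e^2$. By \eqref{eq:all}, every member of $\cE$ is needed.

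Finally, $|\cE|$ is at least the number of coprime pairs in $\{1,\dots,n-1\}\times\{1,\dots,s\}$. Since $n-1\ge d/4$ and $s\ge r/3$, this number is at least
\[
(n-1)s\Big(1-\sum_{q\ge2}q^{-2}\Big)\ge\frac{(n-1)s}3\ge\frac{dr}{36}.\qedhere
\]
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

The concentration observed in~\cite{GS} comes from choosing the directions at random, and is not a limitation of rank one. With adapted directions, $6(d-1)/\eta$ rank-$1$ samples determine all pseudospectra of any matrix up to a factor $e^\eta$ in the level. For small $\eta$, no choice of rank improves this order in the worst case. For structured perturbations with complex multiples and fixed loss, $O(d\log d)$ directions recover any single level, while order $dr$ directions are sufficient, and sometimes necessary, for all levels.

Several questions remain open. Theorem~\ref{thm:all} is sharp when either $r$ or $\eta$ is fixed, but it leaves the joint dependence between $d(r+1/\eta)$ and $dr/\eta$. In Theorem~\ref{thm:one}, we do not know whether the factor $\log(4r)$ is necessary, or what the correct dependence on $\eta$ is when $r$ is much smaller than $1/\eta$. The lower bounds involving $r$ use finite sets of directions, and particular linear structures may admit smaller counts. Finally, our proofs rely on complex multiples of each direction, so they do not cover real perturbations.

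\appendix
\section{Proof of Lemma~\ref{lem:roots}}\label{sec:app}

By homogeneity and symmetry, we may assume that $1=|\lambda_1|\ge\cdots\ge|\lambda_r|$. Define
\[
\gamma(k)=-\frac1k\log|\lambda_1\cdots\lambda_k|,\qquad\beta(k,m)=-\frac1{km}\log|e_k(\lambda^m)|,
\]
so that $\gamma(1)=0$ and $\gamma\ge0$. We use the standard bound $\sum_{l\le k}\binom rl\le(er/k)^k$.

\subsection*{Step 1: The sum of the exponents and the upper bound}

The sum of the exponents is at most $\sum_{i\ge0}r4^{-i}2^i=2r$. For $(k,m)=(k,2^i)\in I_r$, we have
\[
|e_k(\lambda^m)|^{1/(km)}\le(er/k)^{1/m}\le\big(e4^{i+2}\big)^{2^{-i}}\le16e<e^4.
\]

\subsection*{Step 2: Passing between roots and coefficients}

Since $|e_l(\lambda^m)|\le\binom rl|\lambda_1\cdots\lambda_l|^m$, we have
\begin{equation}\label{eq:a}
\gamma(l)\le\beta(l,m)+\frac1m\log\frac{er}l.
\end{equation}
Conversely, we claim that if $\gamma(k)<\infty$, then for every $m\ge1$ there is $l$ with $k/4<l\le r$ and
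\begin{equation}\label{eq:b}
\beta(l,m)\le\frac43\gamma(k)+\frac2m\log\frac{2er}k.
\end{equation}

Define $T\ge1$ by $T^{3/4}=(2er/k)e^{m\gamma(k)}$. Jensen's formula for the polynomial $\prod_j(1+t\lambda_j^m)$ on the circle $|t|=T$ gives
\[
\sum_{l=0}^r|e_l(\lambda^m)|T^l\ge\prod_{j=1}^r\max\{1,T|\lambda_j|^m\}\ge T^ke^{-km\gamma(k)}=2^kT^{k/4}\Big(\frac{er}k\Big)^k.
\]
The terms with $l\le k/4$ contribute at most $T^{k/4}(er/k)^k$. The remaining terms therefore sum to at least $1$, and one of them satisfies $|e_l(\lambda^m)|T^l\ge2^{-l}$. For this $l$,
\[
\beta(l,m)\le\frac{\log(2T)}m=\frac43\gamma(k)+\frac1m\Big(\log2+\frac43\log\frac{2er}k\Big),
\]
which implies \eqref{eq:b}.

\subsection*{Step 3: Descent through the scales}

Put $L_i=\log(2e4^{i+1})$. We descend from $i=\lfloor\log_4r\rfloor$. At stage $i$ we hold an index $k_i>r4^{-i-1}$ with $\gamma(k_i)<\infty$. At the first stage we take $k_i=1$, for which $\gamma(k_i)=0$.

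At stage $i$, apply \eqref{eq:b} with $k=k_i$ and $m=2^i$. It produces $l>r4^{-i-2}$ with
\[
\beta(l,2^i)\le\frac43\gamma(k_i)+2\cdot2^{-i}L_i.
\]
If $l\le r4^{-i}$, then $(l,2^i)\in I_r$ and we stop. This happens at the latest when $i=0$. Otherwise, we set $k_{i-1}=l>r4^{-i}$ and continue. By \eqref{eq:a},
\[
\gamma(k_{i-1})\le\frac43\gamma(k_i)+3\cdot2^{-i}L_i.
\]

Suppose that the descent stops at stage $j$. Iterating the last inequality, we find that the pair $(l,2^j)\in I_r$ satisfies
\[
\beta(l,2^j)\le3\sum_{i\ge j}\Big(\frac43\Big)^{i-j}2^{-i}L_i\le3\sum_{i\ge0}\Big(\frac23\Big)^iL_i=9\log(8e)+18\log4<53.
\]
This proves the lower bound and completes the proof. \qed

\end{document}
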